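# Covariance Function Estimation for Functional Data over Arbitrary Convex Classes of Sample Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

When random curves lie in a reproducing kernel Hilbert space, their covariance function can be estimated from sparse noisy observations almost as accurately as a single curve. We show that this requires neither Hilbert space structure nor smoothness. For every uniformly bounded convex class of sample paths, on any domain, a polynomial rate for regression is also attained for the covariance function, up to a logarithmic factor and the usual term $1/n$. The factor disappears once each of the $n$ curves is observed $\log^3 n$ times, so the exact minimax rate and the sparse-to-dense phase transition follow from the regression rate alone. Under sparser sampling a logarithm can be unavoidable: for monotone curves observed a fixed number of times, the minimax rate is $n^{-2/3}\log n$. We characterize the Banach spaces of curves in which such a loss can occur, and show that it never occurs for Gaussian processes.

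**Key words:** Covariance function, cotype, functional data analysis, metric entropy, minimax rate, phase transition, shape constraint, tensor product.

## 1 Introduction

Principal components, trajectory prediction and functional regression all begin with an estimate of the covariance function. This function has twice as many arguments as the curves, and in longitudinal studies it must be recovered from a few noisy measurements per subject. A basic question is what the doubling of dimension costs.

Let $X$ be a jointly measurable process indexed by a probability space $(\mathcal T,\nu)$ with $L_2=L_2(\nu)$ separable. Write $\mu_0$ and $C_0$ for its mean and covariance functions. Independent copies of $X$ are observed through

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m;\quad i=1,\dots,n,\tag{1}$$

where $n,m\ge2$, $T_{ij}\sim\nu$, $\varepsilon_{ij}\sim N(0,\sigma_0^2)$ with $\sigma_0>0$, and all curves, locations and errors are independent. We take $\nu$ to be known; unknown designs are considered in Remark 1.

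Bivariate smoothing gives two-dimensional rates for $C_0$ (Yao, Müller and Wang, 2005; Hall, Müller and Wang, 2006). These are unavoidable over general bivariate smoothness classes (Yan and Yao, 2026). Cai and Yuan (2010) discovered that an assumption on the *paths* changes the picture. If the paths lie in a reproducing kernel Hilbert space (RKHS) of smoothness $\alpha$, the rate $(nm/\log n)^{-2\alpha/(2\alpha+1)}+n^{-1}$ is attainable. This is within a logarithm of the optimal rate for the mean (Cai and Yuan, 2011).

Their framework has been extended to other penalties and to multidimensional domains by Wong and Zhang (2019) and Wang, Wong and Zhang (2022). Gupta and Sriperumbudur (2026) treat spectral regularization in an RKHS and remove the logarithm outside a very sparse regime. Chang and Hu (2026) study related smoothness classes for manifold-valued curves. Terada and Yara (2026) give an oracle inequality for general least squares estimates, which takes the complexity of a bivariate model as an input.

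Many models for curves are not Hilbert balls. Growth curves are monotone, signals with jumps have bounded variation, and random fields may be represented by neural networks. The argument of Cai and Yuan multiplies the eigenvalues of a kernel, and such classes have no eigenvalues to multiply. To our knowledge it has not been determined whether their phenomenon is special to certain smoothness classes or is a general property of covariance estimation.

We show that it is general. Let $\mathcal F$ be any convex class of functions bounded by one, and suppose that regression over $\mathcal F$ from $N$ observations is possible at the rate $N^{-\gamma}$, where $0<\gamma<1$. Then the covariance function of any process with paths in $\mathcal F$ can be estimated at the rate

$$n^{-1}+(nm)^{-\gamma}+(nm^2)^{-\gamma}(\log n)^{\kappa},$$

where $\kappa<3/2$ depends only on $\gamma$. No other property of $\mathcal F$ or $\mathcal T$ is used. The first two terms are necessary whenever $N^{-\gamma}$ is the exact regression rate.

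The third term matters only for very sparse data, but it cannot be dropped. We exhibit classes for which the display with $\kappa=1$ is the exact minimax rate for all $n$ and $m$. We also identify its source. For $\gamma>1/2$, a Banach space of curves can produce such a loss if and only if its dual fails to have finite cotype. Thus the loss is present for bounded variation and absent for Hölder classes and Hilbert balls.

Section 2 studies the set in which the second moment function lies and constructs the estimate. Section 3 gives the rates of convergence, and Section 4 discusses what remains open. Proofs are in Section 5, with two technical lemmas deferred to the Appendix.

## 2 Methodology

Throughout, a *path class* is a convex set $\mathcal F$ of measurable functions on $\mathcal T$ with values in $[-1,1]$. Its closed absolutely convex hull in $L_2$ is denoted by $F$. Unmarked norms are Hilbert norms, and kernels are identified with their integral operators.

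### 2.1 Covariance function and tensor products of convex sets

If the paths lie in $\mathcal F$, then $\mathbb E(X\otimes X)=C_0+\mu_0\otimes\mu_0$ belongs to

$$F\hat\otimes F=\overline{\operatorname{conv}}\{f\otimes h:f,h\in F\}.$$

For a set $S$ and an integer $k\ge0$, let $e_k(S)$ be the infimum of the radii for which $2^k$ balls cover $S$. If $e_k(F)$ decays like $k^{-\alpha}$, so do the entropy numbers of the set of products $f\otimes h$. The difficulty is the convex hull. For a general set, taking the convex hull can reduce any exponent $\alpha>1/2$ to $1/2$ (Carl, Kyrezi and Pajor, 1999). Our first result shows that this never happens here.

A seminorm $\|\cdot\|_*$ has *cotype* $q\in[2,\infty)$ with constant $C_q$ if

$$\Big(\sum_i\|u_i\|_*^q\Big)^{1/q}\le C_q\,\mathbb E\Big\|\sum_i\pm u_i\Big\|_*$$

for all finite sequences $(u_i)$, the signs being independent and fair.

**Theorem 1** *Let $F$ be a symmetric convex subset of a separable Hilbert space with $e_k(F)\le A(k+1)^{-\alpha}$ for all $k\ge0$. Then, for $k\ge2$,*

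$$e_k(F\hat\otimes F)\le cA^2k^{-\alpha}(\log k)^{\lambda},\qquad \lambda=\begin{cases}0,&\alpha<1/2,\\ 1,&\alpha=1/2,\\ \alpha+1,&\alpha>1/2,\end{cases}\tag{2}$$

*where $c$ depends only on $\alpha$. If $\alpha>1/2$ and $\|u\|_*=\sup_{f\in F}\langle u,f\rangle$ has cotype $q$, then (2) holds with $\lambda=0$ and $c=c(\alpha,q,C_q)$.*

The proof replaces the eigenspaces of a kernel by subspaces on which $F$ has small Gaussian width, and combines their products along a hyperbolic cross. The case $\alpha\le1/2$ follows from known results on convex hulls (Carl, Kyrezi and Pajor, 1999; Gao, 2001) and is included for completeness.

### 2.2 Covariance function estimate

We use a minimum distance rule in the spirit of Yatracos (1985), with truncated means as in Catoni (2012). Let $\Theta$ be a set of at most $2^k$ points in a Hilbert space, $k\ge1$, and let $\mathcal U$ be the set of their nonzero differences, normalized to unit length. Suppose that for each $u\in\mathcal U$ we observe independent variables $Z_1(u),\dots,Z_N(u)$ with

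$$\frac1N\sum_i\mathbb EZ_i(u)=\langle\theta,u\rangle,\qquad \frac1N\sum_i\mathbb E\big(Z_i(u)-a_i(u)\big)^2\le v\tag{3}$$

for some numbers $a_i(u)\in[-1,1]$. Let $\hat z(u)$ be their average after clipping at $\pm(1+\sqrt{vN/k})$, and set

$$\hat\theta=\operatorname*{argmin}_{\theta'\in\Theta}\ \max_{u\in\mathcal U}|\hat z(u)-\langle\theta',u\rangle|.\tag{4}$$

**Lemma 2** *There is an absolute constant $c$ such that, with probability at least $1-e^{-k}$,*

$$\|\hat\theta-\theta\|\le3\operatorname{dist}(\theta,\Theta)+c\big(\sqrt{vk/N}+k/N\big).$$

We apply this rule conditionally on the curves, with targets

$$\bar X=\frac1n\sum_iX_i,\qquad M=\frac1n\sum_iX_i\otimes X_i.$$

A *$k$-net* of $S$ means a set of at most $2^k$ points of $S$ that approximates every point of $S$ within $3e_k(S)$. The values of $k$ and $v$ are specified in Section 5.3.

The estimate $\hat\mu$ of $\bar X$ uses a net of $F$ and the variables $Y_{ij}u(T_{ij})$. To estimate $M$, divide the observations on each curve into as many disjoint pairs $(I,I')$ of batches of size $b$ as possible. Each pair gives

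$$Z(U)=\frac1{b^2}\sum_{j\in I}\sum_{l\in I'}Y_{ij}Y_{il}\,U(T_{ij},T_{il}).\tag{5}$$

The *one-stage estimate* of $M$ applies (4) with $b=1$ and a net of $F\hat\otimes F$.

Larger batches reduce the variance in directions where the curves have little energy. The *two-stage estimate* exploits this as follows. Let $\mathcal S$ be the set of positive semidefinite kernels with trace at most one.

1. Compute the one-stage estimate from the first two observations on each curve and project it onto $\mathcal S$. Call the result $\tilde M$, with leading eigenpairs $(\tilde\rho_j,u_j)$, $j\le b$ (all of them if $\dim L_2<b$). Let $P$ project onto the span of these $u_j$, and put $Q=I-P$ and $s_j^2=\tilde\rho_j+1/b$.
2. Form (5) from the remaining observations. Estimate each entry of $PMP$ by the average of $Z(u_j\otimes u_l)$.
3. Estimate each $QMu_j$ by (4), using $Z(u\otimes u_j)$ and the image of a net of $F$ under $s_jQ$.
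4. Estimate $QMQ$ by (4), using $Z(U)$ and the image of a net of $F\hat\otimes F$ under $\theta\mapsto Q\theta Q$.

These pieces determine $\hat M$ by symmetry. With either estimate of $M$, let $\hat C$ be the projection of $\hat M-\hat\mu\otimes\hat\mu$ onto $\mathcal S$.

## 3 Rates of Convergence

Let $R(N)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2$ be the minimax risk of regression from $N$ independent observations $(T,f(T)+\varepsilon)$. Let

$$R_C(n,m)=\inf_{\tilde C}\ \sup_{X\in\mathcal F\text{ a.s.}}\mathbb E\|\tilde C-C_0\|^2$$

be the minimax risk under (1). For $\alpha>0$ write $\gamma=2\alpha/(2\alpha+1)$. Our only assumption on the path class is

$$R(N)\le AN^{-\gamma}\qquad\text{for all }N\ge1.\tag{6}$$

By Lemmas 2 and 11, this is equivalent to $e_k(F)=O(k^{-\alpha})$.

**Theorem 3** *For every path class satisfying (6),*

$$R_C(n,m)\le c\left\{\frac1n+(nm)^{-\gamma}+(nm^2)^{-\gamma}(\log n)^\kappa\right\},\qquad \kappa=\begin{cases}0,&\gamma<1/2,\\1,&\gamma=1/2,\\2-\gamma,&\gamma>1/2,\end{cases}\tag{7}$$

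*where $c$ depends only on $\alpha$, $A$ and $\sigma_0$.*

**Theorem 4** *For every path class of positive diameter in $L_2$,*

$$R_C(n,m)\ge c\{n^{-1}+R(nm)\},$$

*where $c>0$ depends only on the diameter.*

Since $\kappa/\gamma<3$, the two theorems give the following.

**Corollary 5** *Suppose that $R(N)\asymp N^{-\gamma}$. Then*

$$R_C(n,m)\asymp n^{-1}+(nm)^{-\gamma}$$

*whenever $m\ge\log^3n$, and for all $m\ge2$ if $\gamma<1/2$. In particular, $R_C(n,m)\asymp n^{-1}$ if and only if $m\gtrsim n^{1/(2\alpha)}$.*

Known entropy estimates now translate directly into covariance rates. Under uniform designs, monotone curves and curves of bounded variation have $\alpha=1$. Bounded convex functions on $[0,1]^d$ have $\alpha=2/d$ (Guntuboyina and Sen, 2013). Shallow ReLU networks of bounded variation norm on a ball in $\mathbb R^d$ have $\alpha=1/2+3/(2d)$ (Siegel and Xu, 2024).

We next show that the last term of (7) is needed. Let $\nu$ be uniform on $[0,1]$ and let $\mathcal M$ be the class of nondecreasing functions from $[0,1]$ to $[0,1]$. For $\alpha>1/2$ put $\beta=\alpha-1/2$, $\varphi_k(t)=\sqrt2\cos(k\pi t)$ and $I_j=\{2^j,\dots,2^{j+1}-1\}$. Define the Barron-type class

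$$\mathcal B_\alpha=\Big\{\sum_{k\ge1}x_k\varphi_k:\ \sum_{k\in I_j}|x_k|\le a_j\text{ for all }j\ge0\Big\},\qquad a_j=\frac{1-2^{-\beta}}{\sqrt2}\,2^{-j\beta}.$$

**Theorem 6** *(a) For $\mathcal B_\alpha$ we have $R(N)\asymp N^{-\gamma}$ and, uniformly in $n,m\ge2$,*

$$R_C(n,m)\asymp n^{-1}+(nm)^{-\gamma}+(nm^2)^{-\gamma}\log n.$$

*(b) For $\mathcal M$, whose regression rate is $N^{-2/3}$, and every fixed $m\ge2$,*

$$R_C(n,m)\asymp n^{-2/3}\log n.$$

Both classes have the geometry of an $\ell_1$ ball, and this is the only possible cause of the loss. For a real Banach space $B$, call a path class a *$B$-class* if it is a linear image of the unit ball of $B$.

**Theorem 7** *Let $\alpha>1/2$. The following are equivalent.*

*(a) Every $B$-class satisfying (6) has $R_C(n,m)=O(n^{-1}+(nm)^{-\gamma})$, uniformly in $n,m\ge2$.*

*(b) The dual space $B^*$ has cotype $q$ for some $q<\infty$.*

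*If (b) fails, some $B$-class satisfying (6) has $R_C(n,m)\gtrsim n^{-\gamma}(\log n)^{2\gamma-1}$ for every fixed $m$.*

Condition (b) holds for Hilbert spaces and for Besov spaces $B^s_{p,r}$ with $1<p,r\le\infty$, which include the Hölder spaces.

Finally, the loss depends on the law of the curves as well as on their class. Write $\|x\|_F=\inf\{t>0:x\in tF\}$.

**Theorem 8** *Let $\mathcal F$ be any path class satisfying (6). There is an estimate such that*

$$\mathbb E\|\hat C-C_0\|^2\le c\{n^{-1}+(nm)^{-\gamma}\}$$

*for every Gaussian process with $\mathbb E\|X\|_F^2\le1$, where $c$ depends only on $\alpha$, $A$ and $\sigma_0$.*

## 4 Discussions

The immunity to the doubling of dimension found by Cai and Yuan (2010) holds for every bounded convex class of paths with a polynomial regression rate. As in their Corollary 5, each upper bound carries over to a principal component whose eigenvalue is separated from the others by a fixed gap. The estimates use only the mean and variance of the errors, not their normality.

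Two questions about logarithms remain open, both confined to $m<\log^3n$. For $\gamma>1/2$, the smallest exponent $\kappa$ valid for all classes lies between $1$ and $2-\gamma$, and we have not determined it. For $\gamma=1/2$, we do not know whether a logarithm is ever needed.

Our estimates require knowledge of $\mathcal F$ and search over exponentially large nets. They establish what is statistically possible, and we make no claim that the rates can be attained efficiently for every class.

## 5 Proofs

The letter $c$ denotes positive constants, which may change from line to line. For a subset $S$ of a Euclidean space, let $r(S)=\sup_{f\in S}\|f\|$ and $w(S)=\mathbb E\sup_{f\in S}|\langle g,f\rangle|$, where $g$ is standard Gaussian. We use the following standard inequalities (see Ledoux and Talagrand, 1991).

- *Gaussian comparison:* $\mathbb E\|H_1g\|_*\le\mathbb E\|H_2g\|_*$ for any seminorm, if $H_1H_1^*\le H_2H_2^*$.
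- *Sudakov:* $e_k(S)\le c\,w(S)(k+1)^{-1/2}$.
- *Dudley:* $w(S)\le c\,r(S)+c\sum_{j\ge0}2^{j/2}e_{2^j}(S)$.
- *Chevet:* $w(\{f\otimes h:f\in S,h\in S'\})\le w(S)r(S')+r(S)w(S')$ for symmetric $S,S'$.

### 5.1 Proof of Theorem 1

By scaling, take $A=1$.

First let $\alpha\le1/2$. The set of products $f\otimes h$ has entropy numbers $O(k^{-\alpha})$. Let $S_0$ be a $k$-net of it. Dudley's inequality gives $w(S_0)\le c\sum_{2^j\le k}2^{j(1/2-\alpha)}$. The absolutely convex hull of $S_0$ has the same width and approximates $F\hat\otimes F$ within $ck^{-\alpha}$. Sudakov's inequality now gives (2).

From here on $\beta=\alpha-1/2>0$. We begin with a volume argument familiar from greedy approximation (see Li and Siegel, 2024): for each $d\ge1$ there is a subspace $V$ with

$$\dim V\le d,\qquad \sup_{f\in F}\operatorname{dist}(f,V)\le cd^{-\beta}.\tag{8}$$

Indeed, suppose that every subspace of dimension less than $d$ misses a point of $F$ by more than $\rho$. Choose $f_1,\dots,f_d\in F$, each at distance more than $\rho$ from the span of its predecessors. Their absolutely convex hull has volume at least $(2\rho)^d/d!$, and is covered by $2^d$ balls of radius $d^{-\alpha}$. Hence $\rho\le c\sqrt d\,d^{-\alpha}$.

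Fix the index $k$ in (2) and apply (8) with $d=\lceil k^{\alpha/\beta}\rceil$. Projecting both factors onto $V$ moves each point of $F\hat\otimes F$ by at most $ck^{-\alpha}$. Projection also preserves the hypotheses, since it restricts $\|\cdot\|_*$ to a subspace. We may therefore assume that $F$ is a compact subset of $\mathbb R^d$, with $\log 2d\le c\log k$. Set

$$(\Lambda,\delta)=(\sqrt{\log 2d},\,0)\ \text{ in general},\qquad (\Lambda,\delta)=(1,\,1/q)\ \text{ under cotype }q.$$

**Lemma 9** *For every integer $k\ge1$ there is an orthogonal projection $Q$ with $\operatorname{rank}(I-Q)\le ck$ and*

$$w(QF)\le2^{-\beta-1}w(F)+c\Lambda k^{-\beta}.$$

This is proved in the Appendix. Estimates of this type with a full logarithm, or under $K$-convexity, are classical (Pisier, 1989, Chapter 9; Li and Linde, 1999). The factor $\sqrt{\log d}$ appears in the mean width bounds of Paouris and Pathak (2026) and Bizeul (2026), and our proof adapts the short-time localization idea behind such bounds. Combining width estimates with Chevet's inequality is also a known device (Giannopoulos and Hartzoulaki, 2002).

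We construct orthogonal projections $I=Q_0\ge Q_1\ge\cdots$ with

$$\operatorname{rank}(I-Q_j)\le c2^j,\qquad w(Q_jF)\le c\Lambda2^{-j\beta},\qquad r(Q_jF)\le c2^{-j(\beta+\delta)}.\tag{9}$$

Dudley's inequality gives $w(F)\le c$. Given $Q_j$, apply Lemma 9 to $Q_jF$ in the range of $Q_j$, with $k=2^j$, to obtain $Q'$. Then remove at most $2^j$ further dimensions to obtain $Q_{j+1}$.

In the general case these dimensions are supplied by (8). Under cotype, choose orthonormal $u_1,\dots,u_{2^j}$ in the range of $Q'$, each maximizing $\|\cdot\|_*$ on the orthogonal complement of its predecessors. If the range is exhausted, $Q_{j+1}=0$. Otherwise, since Rademacher averages are bounded by a constant times Gaussian averages,

$$r(Q_{j+1}F)\le\|u_{2^j}\|_*\le c2^{-j/q}w(Q'F).$$

In both cases $w(Q_{j+1}F)\le w(Q'F)\le2^{-\beta-1}w(Q_jF)+c\Lambda2^{-j\beta}$, which proves (9) by induction. We may put $Q_j=0$ once $2^j>d$.

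Let $P_j=Q_j-Q_{j+1}$. By (9) and Chevet's inequality, the block $(P_i\otimes P_j)(F\hat\otimes F)$ has dimension at most $c2^{i+j}$ and width at most $c\Lambda2^{-(i+j)\beta-\delta\min(i,j)}$.

Put $\zeta=\delta/(2\beta)$, and let $S_l$ be the Minkowski sum of the blocks with

$$l\le i+j+\zeta\min(i,j)<l+1.$$

For each value $a\le l$ of $\min(i,j)$ there are at most two such blocks. Each has dimension at most $c2^{l-\zeta a}$ and width at most $c\Lambda2^{-l\beta-\delta a/2}$. Summing over $a$ gives

$$\dim S_l\le cn_l2^l,\qquad w(S_l)\le c\Lambda n_l2^{-l\beta},$$

where $n_l=l+1$ if $\delta=0$, and $n_l=1$ if $\delta>0$. It follows that, for all $k\ge0$,

$$e_k(S_l)\le c\Lambda n_l^{1/2}2^{-l\alpha}\Big(\frac{n_l2^l}{k+1}\Big)^p\tag{10}$$

with $p=1/2$ and with $p=\alpha+1$. The first is Sudakov's inequality, and it implies the second when $k\le cn_l2^l$. For larger $k$, take the cover of index $n_l2^l$ and subdivide each ball. By the volume bound, this reduces the radius by a factor $c2^{-k/(cn_l2^l)}$.

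Since $F\hat\otimes F\subset\sum_lS_l$, the next lemma completes the proof. ∎

**Lemma 10** *Let $n_l\equiv1$ or $n_l=l+1$. Suppose that $S\subset\sum_{l\ge0}S_l$, where the symmetric sets $S_l$ satisfy (10) for two exponents $0<p_1<\alpha<p_2$. Then, for $k\ge2$, $e_k(S)\le c\Lambda k^{-\alpha}$ in the first case, and $e_k(S)\le c\Lambda k^{-\alpha}(\log k)^{\alpha+1/2}$ in the second.*

*Proof.* Let $L$ be the largest integer with $n_L2^L\le k$, and put

$$k_l=\Big\lfloor\frac{n_L2^L}{3(1+|l-L|)^2}\Big\rfloor.$$

Then $\sum_lk_l\le k$. Use $p_2$ for $l\le L$ and $p_1$ for $l>L$. As $n_l/n_L\le1+|l-L|$,

$$e_k(S)\le\sum_le_{k_l}(S_l)\le c\Lambda n_L^{1/2}2^{-L\alpha}\sum_l(1+|l-L|)^c\,2^{-|l-L|\min(\alpha-p_1,\,p_2-\alpha)}.$$

The last sum is bounded, and $2^L\asymp k/n_L$. ∎

### 5.2 Proof of Lemma 2

Put $t=\sqrt{vN/k}$. Clipping changes $Z_i$ by at most $(|Z_i-a_i|-t)_+\le(Z_i-a_i)^2/t$, so the bias of $\hat z(u)$ is at most $v/t$. The clipped variables have average variance at most $v$. Bernstein's inequality and a union bound over at most $4^k$ directions give

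$$D:=\max_{u\in\mathcal U}|\hat z(u)-\langle\theta,u\rangle|\le c\big(\sqrt{vk/N}+k/N\big)$$

with probability at least $1-e^{-k}$. Let $\theta^*\in\Theta$ be nearest to $\theta$. Taking $u$ in the direction of $\hat\theta-\theta^*$ and using (4),

$$\|\hat\theta-\theta^*\|\le2\max_{u\in\mathcal U}|\hat z(u)-\langle\theta^*,u\rangle|\le2D+2\|\theta-\theta^*\|.\qquad∎$$

### 5.3 Proof of Theorem 3

The theorem follows from Theorem 1 and the next two statements.

**Lemma 11** *Under (6), $e_k(F)\le c(k+1)^{-\alpha}$ for all $k\ge0$.*

*Proof.* Let $\epsilon\le1$. Take $J$ points of $\mathcal F$ that lie in a ball of radius $2\epsilon$ and are more than $\epsilon$ apart. With $N=\lceil(16A/\epsilon^2)^{1/\gamma}\rceil$, some regression estimate has risk at most $\epsilon^2/8$. It therefore identifies the true point with probability at least $1/2$. The pairwise Kullback–Leibler divergences are at most $8N\epsilon^2/\sigma_0^2$, so Fano's lemma gives

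$$\log J\le c(1+N\epsilon^2)\le c\epsilon^{-1/\alpha}.$$

Multiplying these local covering bounds over dyadic scales shows that $\mathcal F$ is covered by $\exp(c\epsilon^{-1/\alpha})$ balls of radius $\epsilon$. The same holds for $F$, which is the closure of $\{tf-(1-t)h:f,h\in\mathcal F,\ 0\le t\le1\}$. ∎

**Proposition 12** *Suppose that $e_k(F)\le ck^{-\alpha}$ and $e_k(F\hat\otimes F)\le ck^{-\alpha}(\log k)^\lambda$ for $k\ge2$. Then the bound in (7) holds with $\kappa=2\lambda/(2\alpha+1)$.*

*Proof.* At $m=\lceil n^{1/(2\alpha)}\rceil$ the claimed bound is already $O(1/n)$. By discarding observations, we may assume that $m$ is no larger, so $\log(nm)\asymp\log n$. The loss of $\hat C$ is bounded. We may therefore take $n$ large and ignore events of probability $O(1/n)$. Also,

$$\mathbb E\|M-\bar X\otimes\bar X-C_0\|^2\le c/n,$$

so it suffices to estimate $\bar X\in F$ and $M\in F\hat\otimes F$ conditionally on the curves.

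For $\bar X$, Lemma 2 with $v=1+\sigma_0^2$ and $k\asymp(nm)^{1-\gamma}$ gives squared error $c(nm)^{-\gamma}$.

The variables (5) are conditionally independent, with means $\langle X_i\otimes X_i,U\rangle\in[-1,1]$ when $\|U\|=1$. Two summands of (5) are independent unless they share an index. Counting those that share one or both indices gives

$$\operatorname{Var}Z(U)\le\frac{1+\sigma_0^2}{b}\big(\|UX_i\|^2+\|U^*X_i\|^2\big)+\frac{(1+\sigma_0^2)^2}{b^2}\|U\|^2.\tag{11}$$

For the one-stage estimate take $v=c$ and $k\asymp(nm)^{1-\gamma}(\log n)^\kappa$. Since $2\lambda-2\alpha\kappa=\kappa$, Lemma 2 yields

$$\|\hat M-M\|^2\le c(nm)^{-\gamma}(\log n)^\kappa\tag{12}$$

with probability $1-O(1/n)$. This suffices if $\kappa=0$ or $m\le3$.

Otherwise use the two-stage estimate with

$$b=\min\{\lfloor m/2\rfloor-1,\ \lceil(\log n)^{\kappa/\gamma}\rceil\}.$$

There are $N\asymp nm/b$ pairs of batches. By (12) with $m=2$, we may condition on a pilot satisfying $\|\tilde M-M\|\le1/b$. Since $\tilde M$ has trace at most one,

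$$\langle Mu_j,u_j\rangle\le s_j^2,\qquad \sum_{j\le b}s_j^2\le2,\qquad \|QMQ\|_{\rm op}\le2/b.\tag{13}$$

We bound the three pieces in turn.

The $b^2$ entries of $PMP$ are estimated without bias. Their total variance is at most $cb^3/(nm)\le c(nm)^{-\gamma}$.

Next, $Mu_j=n^{-1}\sum_i\langle X_i,u_j\rangle X_i$ lies in $s_jF$, by (13) and the Cauchy–Schwarz inequality. For a unit vector $u$ in the range of $Q$, (11) and (13) bound the average variance of $Z(u\otimes u_j)$ by $v=cs_j^2/b$. With $k\asymp(nm)^{1-\gamma}$, Lemma 2 bounds the total squared error of these vectors by

$$c\sum_{j\le b}\Big\{s_j^2k^{-2\alpha}+\frac{s_j^2k}{nm}+\Big(\frac{bk}{nm}\Big)^2\Big\}\le c(nm)^{-\gamma}.$$

Finally, if $U=QUQ$ and $\|U\|=1$, then $n^{-1}\sum_i\|UX_i\|^2=\operatorname{tr}(UMU^*)\le2/b$, and likewise for $U^*$. So we may take $v=c/b^2$. With $k\asymp(nmb)^{1-\gamma}(\log n)^\kappa$, the squared error for $QMQ$ is at most

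$$c\Big\{k^{-2\alpha}(\log n)^{2\lambda}+\frac{k}{nmb}+\Big(\frac{bk}{nm}\Big)^2\Big\}\le c(nmb)^{-\gamma}(\log n)^\kappa.$$

By the choice of $b$, this is bounded by the right side of (7). The exceptional events have total probability $O(1/n)$, because each $k$ is at least a positive power of $n$. ∎

**Remark 1** The one-stage bound (12) also holds if the locations have an unknown density $\pi$ with respect to $\nu$, between known positive constants. In (4), replace $\hat z(U)-\langle\theta',U\rangle$ by the clipped average of $\{YY'-\theta'(T,T')\}U(T,T')$. Since $|\theta'|\le1$, these variables have bounded second moments. Their average mean is the $\pi\otimes\pi$-weighted inner product of $M-\theta'$ and $U$. The proof of Lemma 2 applies with this equivalent inner product and a union bound over $8^k$ pairs $(\theta',U)$. The mean is treated in the same way.

### 5.4 Proof of Theorem 4

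Let $D_0$ be the diameter, and fix $f_0,f_1\in\mathcal F$ with $\|f_1-f_0\|\ge D_0/2$. If $X=f_1$ with probability $p$ and $X=f_0$ otherwise, then $C_0=p(1-p)(f_1-f_0)^{\otimes2}$. Le Cam's two-point bound with $p=1/4$ and $p=1/4+1/(4\sqrt n)$ gives the term $c/n$.

Next, for $f\in\mathcal F$, let $X$ equal $f_0$ or $(3f_1+f)/4$ with equal probabilities. Its covariance is $C_f=\frac14h_f\otimes h_f$, where $h_f=f_1-f_0+(f-f_1)/4$. We have $\|h_f+h_{f'}\|\ge D_0/2$ and

$$\|h\otimes h-h'\otimes h'\|^2\ge\tfrac12\|h+h'\|^2\|h-h'\|^2.$$

Hence $\|C_f-C_{f'}\|\ge cD_0\|f-f'\|$.

Data from (1) can be simulated from $nm$ regression observations of $f$. For a curve of the second kind, replace $Y$ by $(3f_1(T)+Y)/4$ plus independent $N(0,15\sigma_0^2/16)$ noise. Thus a covariance estimate, followed by the choice of an approximately nearest $C_f$, yields a regression estimate. This proves $R(nm)\le cD_0^{-2}R_C(n,m)$. ∎

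### 5.5 Proof of Theorem 6

**(a)** Schütt's (1984) estimate implies that the unit $\ell_1$ ball in $\mathbb R^D$ satisfies

$$e_k\le c_pD^{-1/2}\big(D/(k+1)\big)^p\qquad\text{for all }p>1/2,\ k\ge0.$$

Lemma 10 with $n_l=1$ therefore gives $e_k(\mathcal B_\alpha)\le ck^{-\alpha}$, and Lemma 2 gives $R(N)\le cN^{-\gamma}$. The reverse bound follows from Assouad's lemma applied to $x_k=\pm a_j2^{-j}$, $k\in I_j$, with $2^{j(2\alpha+1)}\asymp N$.

The coefficients of an element of $\mathcal B_\alpha\hat\otimes\mathcal B_\alpha$ on $I_i\times I_j$ have $\ell_1$ norm at most $a_ia_j$. Those with $i+j=l$ thus lie in a product $S_l$ of $l+1$ such balls, each of dimension $2^l$. Covering each with index $\lfloor k/(l+1)\rfloor$ gives (10) with $\Lambda=1$, $n_l=l+1$ and any $p>1/2$. Lemma 10 gives $\lambda=\alpha+1/2$, and Proposition 12 gives the upper bound.

By Theorem 4, it remains to prove the lower bound $c(nm^2)^{-\gamma}\log n$ for large $n$ and $m\le(\log n)^{1/\gamma}$. For an integer $L\asymp\log n$ to be chosen, let $J=\{j:L/4\le j<L/2\}$. Let $\omega$ be an array of signs indexed by $\bigcup_{j\in J}I_j\times I_{L-j}$. Independently for $j\in J$, draw a fair sign $\eta_j$ and a uniform pair $(k_j,l_j)\in I_j\times I_{L-j}$, and set

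$$\xi_j=\eta_j\big(a_j\varphi_{k_j}+\omega_{k_jl_j}a_{L-j}\varphi_{l_j}\big),\qquad X=\sum_{j\in J}\xi_j.\tag{14}$$

The blocks involved are distinct, so $X\in\mathcal B_\alpha$. Moreover $\mathbb EX=0$ and

$$\langle C_0,\varphi_k\otimes\varphi_l\rangle=\omega_{kl}\Delta,\qquad \Delta=a_0^2\,2^{-L(\alpha+1/2)}.$$

Consider one curve and condition on its locations. For a function $x$, write $\mathbf x=(x(T_1),\dots,x(T_m))/\sigma_0$, and let $\mathbf y$ be the response vector divided by $\sigma_0$. The likelihood ratio of $x$ against the zero curve, whose law we call $P_0$, is

$$\ell_x=\exp\big(\langle\mathbf x,\mathbf y\rangle-\|\mathbf x\|^2/2\big).$$

All functions below are bounded by $c2^{-L\beta/4}$, so their vectors have norm at most one for large $n$. Jensen's inequality then gives $p_\omega:=\mathbb E_X\ell_X\ge e^{-1/2}$.

Let $\omega,\omega'$ differ only at $(k,l)\in I_j\times I_{L-j}$. Put $f=a_j\varphi_k$, $h=a_{L-j}\varphi_l$ and $x=X-\xi_j$. Then

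$$p_\omega-p_{\omega'}=\pm2^{-L-1}\,\mathbb E_x\int_{-1}^1\!\int_{-1}^1\partial_s\partial_t\,\ell_{x+sf+th}\,ds\,dt.$$

At $z=x+sf+th$, the integrand is

$$\{\langle\mathbf f,\mathbf y-\mathbf z\rangle\langle\mathbf h,\mathbf y-\mathbf z\rangle-\langle\mathbf f,\mathbf h\rangle\}\,\ell_z.$$

Since $\|\mathbf z\|\le1$, its $L_2(P_0)$ norm is at most $c\|\mathbf f\|\|\mathbf h\|\le cm\,a_ja_{L-j}$. The $\chi^2$ divergence between the two laws of one observed curve is therefore at most $cm^2\Delta^2$.

Choose the smallest $L$ for which $nm^2\Delta^2$ is below a sufficiently small constant. Assouad's lemma, applied to the $|J|2^L$ signs, gives

$$R_C(n,m)\ge cL2^L\Delta^2\asymp(nm^2)^{-\gamma}\log n.$$

**(b)** Let $\mathcal D$ be the class of distribution functions on $[0,1]^2$. Blei, Gao and Li (2007) proved that the logarithm of its $L_2$ covering number at radius $\epsilon$ is of exact order

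$$\mathcal H(\epsilon)=\epsilon^{-1}\log^{3/2}(1/\epsilon).$$

For $f,h\in\mathcal M$, the product $f\otimes h$ agrees almost everywhere with a member of $\mathcal D$, since any missing mass can be placed at $(1,1)$. As $\mathcal D$ is convex, $e_k(F\hat\otimes F)\le ck^{-1}\log^{3/2}k$. Proposition 12 with $\alpha=1$ and $\lambda=3/2$ gives the upper bound.

For the lower bound, let $(U,V)$ have distribution function $G\in\mathcal D$, with marginals $G_1,G_2$, and set

$$X(t)=\begin{cases}\frac12\mathbf 1\{U\le2t\},&t<1/2,\\[2pt] \frac12+\frac12\mathbf 1\{V\le2t-1\},&t\ge1/2.\end{cases}$$

Then $X\in\mathcal M$ and $4C_0(s/2,(1+t)/2)=G(s,t)-G_1(s)G_2(t)$ almost everywhere. The products $G_1\otimes G_2$ have metric entropy $O(1/\epsilon)$. Hence these covariance functions have metric entropy at least $c\mathcal H(\epsilon)$ for small $\epsilon$.

Given the locations, the responses on one curve follow a mixture of at most $(m+1)^2$ Gaussians with means in $[0,1]^m$. The means do not depend on $G$. The $\chi^2$ divergence between two such mixtures is at most a constant $c_m$ times the squared distance between their weights.

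Each weight is the probability of a rectangle. It is a signed sum of at most four of the values $G(2T_j,2T_l-1)$, $G_1(2T_j)$, $G_2(2T_l-1)$ and $1$, where $T_j<1/2\le T_l$. Averaging over the locations bounds the one-curve Kullback–Leibler divergence by

$$c_m\big(\|G-G'\|^2+\|G_1-G_1'\|^2+\|G_2-G_2'\|^2\big).$$

These laws can thus be covered within divergence $c\epsilon^2$ by $\exp(c\mathcal H(\epsilon))$ laws.

We conclude by the method of Yang and Barron (1999). Under any prior, the mutual information between $G$ and the data is at most $c\{\mathcal H(\epsilon)+n\epsilon^2\}$. Choose $\epsilon$ with $n\epsilon^2=\mathcal H(\epsilon)$. For a small enough constant $c'$, a $c'\epsilon$-separated family of covariances has log-cardinality at least twice this bound. Fano's lemma gives $R_C(n,m)\ge c\epsilon^2\asymp n^{-2/3}\log n$. ∎

### 5.6 Proof of Theorem 7

If $\mathcal F$ is the image of the unit ball under $\Psi$, then $\|u\|_*=\|\Psi^*u\|_{B^*}$ inherits the cotype of $B^*$. So (b) implies (a), by Lemma 11, Theorem 1 and Proposition 12 with $\lambda=0$.

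Suppose that (b) fails. Then no closed subspace of finite codimension in $B^*$ has finite cotype. By the theorem of Maurey and Pisier (1976), each contains 2-isomorphic copies of $\ell_\infty^D$ for all $D$. We construct, block by block, $x_k\in B$ and $x_k^*\in B^*$ with

$$\|x_k\|\le7,\qquad x_l^*(x_k)=\mathbf 1\{k=l\},\qquad \tfrac12\max_{k\in I_j}|t_k|\le\Big\|\sum_{k\in I_j}t_kx_k^*\Big\|\le\max_{k\in I_j}|t_k|.$$

Let $E$ be the span of the functionals already chosen. Take a finite subset $S$ of the unit ball of $B$ with $\max_{x\in S}|e(x)|\ge\|e\|/2$ for $e\in E$. Choose the next block $(x_k^*)_{k\in I_j}$ among the functionals that vanish on $S$ and on all earlier $x_k$.

For $e\in E$ and $y$ in the span of the new block, $\|e\|\le2\|e+y\|$, and so $\|y\|\le3\|e+y\|$. The functional $e+\sum_lt_lx_l^*\mapsto t_k$ therefore has norm at most 6. By Helly's lemma it is evaluation at some $x_k\in B$ of norm at most 7. This completes the construction.

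Define

$$\Psi x=\sum_ja_j\sum_{k\in I_j}x_k^*(x)\varphi_k.$$

The image of the unit ball lies in $\mathcal B_\alpha$, so it satisfies (6). It contains $\pm a_j\varphi_k/7$ for $k\in I_j$, and hence every $\xi_j/14$ from (14).

Let $X=\xi_j/14$ with $j$ uniform on $J$. Compared with Section 5.5, a given pair $(k,l)$ is drawn with probability smaller by the factor $|J|$, and both amplitudes are divided by 14. The covariance and $\chi^2$ calculations therefore hold with $\Delta'=\Delta/(196|J|)$ in place of $\Delta$. For fixed $m$, make $n\Delta'^2$ of small constant order, so that $2^{L(2\alpha+1)}\asymp n/\log^2n$. Assouad's lemma gives

$$R_C(n,m)\ge cL2^L/n\asymp n^{-\gamma}(\log n)^{2\gamma-1}.$$

Since $\gamma>1/2$, (a) fails. ∎

### 5.7 Proof of Theorem 8

We first show that the covariances in question have entropy numbers $O(k^{-\alpha})$. By convexity and symmetry, $\mu_0\in F$ and $X^0=X-\mu_0$ satisfies $\mathbb E\|X^0\|_F^2\le1$. Let $(\rho_i,\psi_i)$ be the eigenpairs of $C_0$ in decreasing order.

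With probability at least $3/4$, $X^0$ lies in $2F$, which is covered by $2^K$ balls of radius $cK^{-\alpha}$. If $\rho_K>0$, the first $K$ principal scores have density at most $(2\pi\rho_K)^{-K/2}$. Comparing volumes gives $\rho_K\le cK^{-2\alpha-1}$.

Let $K=2^j$ and write $C_j=\sum_{i\in I_j}\rho_i\psi_i\otimes\psi_i=WW^*$, with $W:\mathbb R^K\to L_2$. The vector $Wg$ has the law of a conditional expectation of $X^0$, so $\mathbb E\|Wg\|_F^2\le1$. If $O$ is a uniformly random orthogonal matrix, the squared $F$-norms of the columns of $WO$ have expected sum $\mathbb E\|Wg\|_F^2$. After a suitable rotation, the columns $W_i$ therefore satisfy

$$\sum_{i\le K}\|W_i\|_F^2\le1,\qquad \|W\|_{\rm op}\le cK^{-\alpha-1/2}.\tag{15}$$

The integers $t_i=\lceil K\|W_i\|_F^2\rceil$ sum to at most $2K$, which leaves at most $8^K$ possibilities for $(t_i)$. Given these, approximate $W_i$ from a $D$-net of $\sqrt{t_i/K}\,F$. The operators satisfying (15) are thus covered by $2^{K(D+3)}$ Hilbert–Schmidt balls of radius $cD^{-\alpha}$, whose centers may be taken to satisfy (15).

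Now use $\|WW^*-VV^*\|\le(\|W\|_{\rm op}+\|V\|_{\rm op})\|W-V\|$. For $k\ge4K$, the possible $C_j$ are covered by $2^k$ balls of radius

$$c\,2^{-j/2}(k+1)^{-\alpha}.$$

For $k<4K$, one ball centered at zero suffices, since $\|C_j\|\le cK^{-\alpha-1/2}$. Assigning the index $\lfloor k/(2(j+1)^2)\rfloor$ to block $j$ and summing proves the claim. The same bound follows for the set of second moment functions $C_0+\mu_0\otimes\mu_0$.

Use the one-stage estimate with a $k$-net $\Theta$ of this last set, where $k\asymp(nm)^{1-\gamma}$. Since $|X_i|\le\|X_i\|_F$ almost everywhere, the average conditional second moment in (3), with $a_i=0$, is at most

$$\frac1n\sum_i(\|X_i\|_F^2+\sigma_0^2)^2.$$

Equivalence of Gaussian moments gives $\mathbb E\|X\|_F^8\le c$. By Chebyshev's inequality, the average is at most a constant $v$ with probability $1-O(1/n)$. Moreover $\operatorname{dist}(M,\Theta)\le ck^{-\alpha}+\|M-\mathbb EM\|$ and $\mathbb E\|M-\mathbb EM\|^2\le c/n$. Lemma 2, together with the same argument for the mean, completes the proof. ∎

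## Appendix

Here $g$ and $g'$ are independent standard Gaussian vectors in $\mathbb R^d$. We use two published inequalities. For a smooth Lipschitz map $\Phi$ into a finite-dimensional space with any seminorm $\|\cdot\|_*$,

$$\mathbb E\|\Phi(g)-\mathbb E\Phi(g)\|_*\le\frac\pi2\,\mathbb E\Big\|\sum_ig_i'\,\partial_i\Phi(g)\Big\|_*\tag{16}$$

(Pisier, 1986, Theorem 2.2). For fixed symmetric $d\times d$ matrices $H_i$,

$$\mathbb E\Big\|\sum_ig_iH_i\Big\|_{\rm op}\le\sqrt{2\log2d}\ \Big\|\sum_iH_i^2\Big\|_{\rm op}^{1/2}\tag{17}$$

(Tropp, 2015, Theorem 4.1.1). We also need the following lemma.

**Lemma 13** *Let $\|\cdot\|_*$ be a seminorm of cotype $q$ on $\mathbb R^d$. Let $H$ be a random symmetric matrix, independent of $g$, with $\|H\|_{\rm op}\le1$ and $\mathbb EH^2\le\epsilon I$. Then*

$$\mathbb E\|Hg\|_*\le c\,\epsilon^{1/(2q)}\,\mathbb E\|g\|_*,$$

*where $c$ depends only on $q$ and $C_q$.*

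### A.1 Proof of Lemma 9

Let $F_k$ be the intersection of $F$ with the Euclidean ball of radius $k^{-\alpha}$. Dudley's inequality gives

$$w(F_k)\le c\sum_{j\ge0}2^{j/2}\min(k^{-\alpha},2^{-j\alpha})\le c_1k^{-\beta}.$$

The support function of $F_k$ at $y$ is $\min_x\{\|x\|_*+k^{-\alpha}\|y-x\|\}$. Put $\eta=2c_1k^{-\beta}$ and $K=\{x:\|x\|_*\le\eta\}$. By Markov's inequality, $\operatorname{dist}(g,K)\le2c_1\sqrt k$ with probability at least $1/2$. This distance has variance at most one, by the Gaussian Poincaré inequality. Hence $\mathbb E\operatorname{dist}^2(g,K)\le ck$.

Let $\phi$ be the metric projection onto $K$. It is odd, 1-Lipschitz and the gradient of a convex function. Thus $\nabla\phi$ is symmetric with $0\le\nabla\phi\le I$ almost everywhere. Put $\Gamma=\mathbb E\nabla\phi(g)$. Integration by parts gives $I-\Gamma=\mathbb E[(g-\phi(g))g^{\top}]$, so Bessel's inequality yields

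$$\operatorname{tr}(I-\Gamma)^2\le\mathbb E\|g-\phi(g)\|^2\le ck.$$

Let $Q$ be the spectral projection of $\Gamma$ onto $[1/2,1]$. Then $\operatorname{rank}(I-Q)\le ck$. Since $Q\le4\Gamma^2$, we also have $w(QF)\le2\,\mathbb E\|\Gamma g\|_*$.

For $0<s\le1/2$, put $s'=\sqrt{1-s^2}$ and define

$$\Phi(x)=s^{-1}\mathbb E\phi(sx+s'g')-\Gamma x,\qquad H(x)=\nabla\Phi(x)=\mathbb E\nabla\phi(sx+s'g')-\Gamma.$$

Both $\Phi(g)$ and $H(g)$ have mean zero, and $\|H(x)\|_{\rm op}\le1$. Since $\phi$ takes values in $K$, we have $\|\Gamma x\|_*\le\eta/s+\|\Phi(x)\|_*$. By (16),

$$w(QF)\le2\eta/s+\pi\,\mathbb E\|H(g)g'\|_*.\tag{18}$$

Furthermore, $\partial_iH(x)=(s/s')\,\mathbb E[g_i'\nabla\phi(sx+s'g')]$. Bessel's inequality gives $\sum_i\|\partial_iH(x)u\|^2\le2s^2\|u\|^2$ for all $u$, that is,

$$\sum_i\big(\partial_iH(x)\big)^2\le2s^2I.\tag{19}$$

In the general case, apply (16) to $H$ in the operator norm. With (17) and (19), this gives $\mathbb E\|H(g)\|_{\rm op}\le\pi s\sqrt{\log2d}$. By Gaussian comparison,

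$$\mathbb E\|H(g)g'\|_*\le\pi s\sqrt{\log2d}\ w(F).$$

Under cotype $q$, the Poincaré inequality and (19) give $\mathbb EH(g)^2\le2s^2I$. Lemma 13 then yields $\mathbb E\|H(g)g'\|_*\le cs^{1/q}w(F)$.

In either case, taking $s$ to be a small constant multiple of $1/\Lambda$ in (18) proves the lemma. ∎

### A.2 Proof of Lemma 13

We may assume $\mathbb E\|g\|_*=1$. Let $\tau(\epsilon)$ be the supremum of $\mathbb E\|Hg\|_*$ over the matrices in the statement. Gaussian comparison gives $\tau(\epsilon)\le\min(1,\sqrt{d\epsilon})$, so

$$\Omega=\sup_{\epsilon>0}\epsilon^{-1/(2q)}\tau(\epsilon)$$

is finite. We must bound it independently of $d$.

Fix $\epsilon\le1$ and an admissible $H$. Let $H_1,\dots,H_N$ be independent copies, with $N=\lfloor1/\epsilon\rfloor$. Put $Z_i=H_i^2$ and $S=\sum_iZ_i$. We claim that, for every integer $p\ge1$,

$$\mathbb ES^p\le p^pI.\tag{20}$$

Consider a word $i_1,\dots,i_p$ with $r$ distinct letters. Starting from a unit vector, multiply successively by $Z_{i_1},\dots,Z_{i_p}$, and integrate out each $Z_i$ immediately after its last occurrence. Split each multiplication into two multiplications by $Z_i^{1/2}$. Each of these is a contraction in mean square norm.

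At the first occurrence of $i$, the current vector is independent of $Z_i$, so the first half-step contracts by $\sqrt\epsilon$. At the last occurrence, the second half-step and the integration together contract by $\sqrt\epsilon$, because

$$\big\|\mathbb E_{Z_i}[Z_i^{1/2}y]\big\|^2\le\epsilon\,\mathbb E_{Z_i}\|y\|^2$$

by the Cauchy–Schwarz inequality. Hence $\|\mathbb E[Z_{i_p}\cdots Z_{i_1}]\|_{\rm op}\le\epsilon^r$. There are at most $p^p$ patterns of equalities among the letters, and a pattern with $r$ classes accounts for at most $N^r$ words. This proves (20).

Take $p=\lceil2q\rceil$. For $l\ge0$, let $\Pi_l$ be the spectral projection of $S$ onto $(2^l,2^{l+1}]$. By (20), $\mathbb E\Pi_l\le p^p2^{-lp}I$. Gaussian comparison and the definition of $\Omega$ give

$$\mathbb E\|S^{1/2}g\|_*\le1+\sum_{l\ge0}2^{(l+1)/2}\,\tau(p^p2^{-lp})\le c(1+\Omega).$$

On the other hand, let $g_1,\dots,g_N$ be independent standard Gaussian vectors. The vectors $H_ig_i$ are independent and symmetric, and their sum has the law of $S^{1/2}g$. By Jensen's inequality and cotype,

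$$N^{1/q}\,\mathbb E\|Hg\|_*\le\mathbb E\Big(\sum_i\|H_ig_i\|_*^q\Big)^{1/q}\le C_q\,\mathbb E\|S^{1/2}g\|_*.$$

Thus $\tau(\epsilon)\le c(1+\Omega)\epsilon^{1/q}$, and this bound is trivial for $\epsilon>1$. Since $\tau\le1$, we have $\tau\le\tau^{1/2}$, and so $\Omega^2\le c(1+\Omega)$. Therefore $\Omega\le c$. ∎
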